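\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,mathtools,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}

\title{\bf An Elementary Convergence Proof for Minimax Kernel Learning of Doubly Robust Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ghassami} estimate a class of doubly robust functionals by fitting two nuisance functions with a kernel minimax method. The hard part of their theory is a high-probability bound on the projected risk of these fits, which they derive from three localized uniform laws. We give a short proof of this bound that uses no empirical process theory. The payoff of the minimax game is a linear function of one random vector in a Hilbert space, so it suffices to control one sample mean. The proof removes one of the two critical radius hypotheses and improves the dependence on the penalty. We also revisit their theorem on asymptotic linearity. A counterexample shows that it fails as printed, and we prove it with a corrected measure of ill-posedness.
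\end{abstract}

\emph{Keywords: Minimax Learning, Kernel Methods, Projected Risk, Doubly Robust Functionals, Concentration in Hilbert Spaces}

\section{INTRODUCTION}

Consider an i.i.d.\ sample from a distribution $P$, and a parameter $\psi_0$ whose influence function involves two nuisance functions. In proximal causal inference and related problems, these functions solve integral equations and cannot be fitted by regression. \citet{ghassami} fit each of them through a penalized zero-sum game between two reproducing kernel Hilbert spaces (RKHSs), and then estimate $\psi_0$ by cross-fitting.

Their guarantee has two parts. Their Theorem 5 gives the convergence rate of the nuisance estimators, and their Theorem 2 turns such rates into asymptotic linearity. The rate theorem carries the difficulty and is our main subject. Its proof invokes Theorem 14.1 of \citet{wainwright} once and Lemma 11 of \citet{foster} twice; these results rest on Talagrand's inequality, contraction and localization. Each of the three bounds is then extended beyond a ball, and the bounds are combined through a case split on the size of the risk. One of them needs a hypothesis on the critical radius of an auxiliary class of products.

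In this paper, we prove the rate theorem from first principles. The three empirical processes are all linear functionals of the mean of a single random tensor. We bound the length of that mean by a one-step estimate on a moment generating function, and a brief deterministic argument finishes the proof. The only inequalities used are those of Cauchy--Schwarz, H\"older and Markov. The product class never appears, so the hypothesis on it can be dropped.

We first describe the estimator and its asymptotic linearity (Section \ref{sec:setup}). Here the original statement is false and needs a correction, after which the standard argument applies. We then state the rate theorem and the three lemmas that prove it (Section \ref{sec:kernel}). All proofs are in the Supplementary Materials.

\section{RELATED WORK}

The closest work is Theorem 1 of \citet{dikkala}, whose proof \citet{ghassami} adapt. We keep two of its ideas: comparing the estimator with the true function in the penalized objective, and testing against a multiple of the projected error. Later analyses of adversarial estimators, including \citet{bennett}, \citet{olivas} and \citet{tan}, obtain rates under source conditions and also rely on localized concentration. \citet{wang} assume a critical radius bound for the test space alone, but add eigenvalue, embedding and link conditions on the hypothesis space, and build on the argument of \citet{dikkala}. We need no capacity condition on the hypothesis space.

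Whitening a feature map and applying concentration in Hilbert--Schmidt norm is a standard technique for kernel ridge regression \citep{caponnetto}. Operator methods have been used for instrumental variables by \citet{singh} and \citet{muandet}. The link between localized Rademacher complexity and the kernel spectrum is due to \citet{mendelson}; we derive the direction we need by the classical fourth-moment proof of Khintchine's inequality. The statement of Lemma \ref{lem:tail} is not new, since up to constants it follows from Talagrand's inequality. Our direct proof is a variant of the exponential supermartingale method of \citet{pinelis}. Our contribution is the reduction of the whole minimax analysis to one such vector.

Finally, asymptotic linearity under a product bias condition is well known \citep{robins,chernozhukov}. Versions for integral equations appear in \citet[Corollary 2]{bennett} and \citet[Theorem 1]{olivas}, the latter with the weighted operator used below. We claim no novelty for that argument. We have not seen the counterexample elsewhere.

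\section{SETUP AND METHOD}
\label{sec:setup}

Let $V_q$ and $V_h$ be subvectors of the observation $V$, and let $g_1,\dots,g_4$ be known functions of $V$. For functions $q$ of $V_q$ and $h$ of $V_h$, put
\[
\phi(q,h)=qhg_1+qg_2+hg_3+g_4 .
\]
We write $P$ and $\Pn$ for population and sample averages over $V$, with any estimated function held fixed, and $\|f\|_2^2=P[f^2]$. The nuisance functions solve
\begin{equation}
\label{eq:moments}
P[g_1h_0+g_2\mid V_q]=0,\qquad P[g_1q_0+g_3\mid V_h]=0 .
\end{equation}
The parameter is $\psi_0=P[\phi(q_0,h_0)]$, with influence function $IF=\phi(q_0,h_0)-\psi_0$.\footnote{\citet{ghassami} start from the influence function and deduce \eqref{eq:moments} as follows. Along a submodel with nuisance functions $(q_0+tf,h_0)$ and score $S$, the parameter has derivative $P[IF\cdot S]+P[f(g_1h_0+g_2)]$. The second term must vanish, and $f$ ranges over a dense set. The other equation is symmetric.} Define the mutually adjoint operators
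\[
Tu=P[g_1u(V_h)\mid V_q],\qquad T^*w=P[g_1w(V_q)\mid V_h].
\]
The \emph{projected risk} of $h$ is $R(h)=\|T(h-h_0)\|_2$.

\subsection{Estimation Procedure}

The game for $h_0$ has payoff $\ell(h,q)=q\,(g_1h+g_2-q)$. By \eqref{eq:moments},
\begin{equation}
\label{eq:mean}
P[\ell(h,q)]=P[q\,T(h-h_0)]-\|q\|_2^2 .
\end{equation}
This is largest at $q=T(h-h_0)/2$, where it equals $R(h)^2/4$. The population minimax problem therefore solves the first equation in \eqref{eq:moments}. The game for $q_0$ is symmetric.

Split the sample into a fixed number $N$ of equal folds, and fit $(\hat q_k,\hat h_k)$ without using fold $k$. The cross-fitted estimator is $\hat\psi=N^{-1}\sum_k\mathbb{P}^{k}[\phi(\hat q_k,\hat h_k)]$, where $\mathbb{P}^{k}$ averages over fold $k$.

\subsection{Asymptotic Analysis}

Let the errors $u_k=\hat h_k-h_0$ and $w_k=\hat q_k-q_0$ lie in classes $\mathcal{E}_h$ and $\mathcal{E}_q$ that are star-shaped about zero, such as the hypothesis spaces or balls in them. We measure ill-posedness by
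\[
\tau_h(\delta)=\sup_{u\in\mathcal{E}_h:\ \|Tu\|_2\le\delta}\|u\|_2,\qquad
\tau_q(\delta)=\sup_{w\in\mathcal{E}_q:\ \|T^*w\|_2\le\delta}\|w\|_2 .
\]

\begin{assumption}
\label{as:asym}
For every fold $k$:
$(i)$ The functions $g_1,\dots,g_4$ are bounded, $q_0$ and $h_0$ are square-integrable, and
$\min\{\|\hat q_k\|_\infty+\|h_0\|_\infty,\ \|q_0\|_\infty+\|\hat h_k\|_\infty\}=O_p(1)$.
$(ii)$ $\|u_k\|_2+\|w_k\|_2=o_p(1)$.
$(iii)$ $\|Tu_k\|_2=O_p(r_h)$ and $\|T^*w_k\|_2=O_p(r_q)$, for sequences satisfying
$\min\{r_h\tau_q(r_q),\ r_q\tau_h(r_h)\}=o(n^{-1/2})$.
\end{assumption}

\begin{theorem}
\label{thm:asym}
Under Assumption \ref{as:asym}, $\sqrt n(\hat\psi-\psi_0)=\sqrt n\,\Pn[IF]+o_p(1)$, and the limit distribution is $\mathcal{N}(0,P[IF^2])$.
\end{theorem}

\begin{remark}
Theorem 2 of \citet{ghassami} defines $\tau_h$ and $\tau_q$ without the weight $g_1$, and assumes instead that $\bar g=P[g_1\mid V_q,V_h]$ is bounded away from zero. That version follows from Theorem \ref{thm:asym} when $\bar g$ depends only on variables shared by $V_q$ and $V_h$. In general it is false. Both facts are proved in Section \ref{sec:ill}.
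\end{remark}

\section{MINIMAX KERNEL ESTIMATOR}
\label{sec:kernel}

We now turn to the rates $r_h$ and $r_q$. By symmetry it is enough to treat $h_0$. Let $\sH$ and $\Q$ be RKHSs, as usual separable and with measurable kernels, and let
\begin{equation}
\label{eq:est}
\hat h\in\arg\min_{h\in\sH}\big\{J(h)+\lambda_\sH\|h\|_\sH^2\big\},\qquad
J(h)=\sup_{q\in\Q}\big\{\Pn[\ell(h,q)]-\lambda_\Q\|q\|_\Q^2\big\}.
\end{equation}

\subsection{Convergence Analysis of the Nuisance Functions}

For a normed class $\F$, write $\F_B=\{f\in\F:\|f\|_\F^2\le B\}$. The critical radius is recalled in Section \ref{sec:radius}.

\begin{assumption}
\label{as:kernel}
There are $B,L>0$ such that, with $U=2L^2B$:
$(i)$ The functions in $\sH_B$ and $\Q_U$ are bounded by $1$, and $M^2\coloneqq1+\|g_1\|_\infty^2+\|g_2\|_\infty^2<\infty$.
$(ii)$ $h_0\in\sH_B$.
$(iii)$ For all $h\in\sH$, we have $T(h-h_0)\in\Q$ and $\|T(h-h_0)\|_\Q\le L\|h-h_0\|_\sH$.
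\end{assumption}

This is Assumption 8 of \citet{ghassami}. Their symmetry and star-convexity conditions hold in any RKHS. A nonzero linear space cannot be uniformly bounded, so we impose boundedness on the balls, as \citet{dikkala} do. Section \ref{sec:general} covers the other possible reading, in which the optimization runs over bounded subsets.

\begin{theorem}
\label{thm:main}
Let Assumption \ref{as:kernel} hold, and let $\delta_n$ be an upper bound on the critical radius of $\Q_U$. For $\zeta\in(0,1)$, put $\delta=\delta_n+\sqrt{\log(e/\zeta)/n}$. If $\lambda_\Q\ge\delta^2/U$ and $\lambda_\sH\ge2L^2\lambda_\Q$, then with probability at least $1-\zeta$,
\[
R(\hat h)\le C\big(\delta+\sqrt{\lambda_\sH}\,\|h_0\|_\sH\big)
\le\frac{3C}{2}\Big(\delta+\frac{\lambda_\sH}{\delta}\|h_0\|_\sH^2\Big),
\]
where $C$ depends only on $M$.
\end{theorem}

Theorem 5 of \citet{ghassami} gives the second, weaker bound with probability $1-3\zeta$. It also requires $\delta_n$ to bound the critical radius of
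\[
\G_B=\big\{\alpha\, g_1\,(h-h_0)\,T(h-h_0):\ \alpha\in[0,1],\ h\in\sH,\ \|h-h_0\|_\sH^2\le B\big\}.
\]

\subsection{Reduction to a Single Sample Mean}

Divide the two norms by $\sqrt B$ and $\sqrt U$, and multiply $\lambda_\sH$ and $\lambda_\Q$ by $B$ and $U$. This changes neither $\hat h$ nor $\lambda_\sH\|h_0\|_\sH^2$. The two balls become $\sH_1$ and $\Q_1$, and
\begin{equation}
\label{eq:norm}
\|h_0\|_\sH\le1,\qquad \|T(h-h_0)\|_\Q\le\|h-h_0\|_\sH,\qquad \delta^2\le\lambda_\Q\le\lambda_\sH .
\end{equation}
We use this normalization from now on. All we need from the sample is the inequality
\begin{equation}
\label{eq:key}
\big|(\Pn-P)[\ell(h,q)]\big|\le\tfrac12\|q\|_2^2+K\delta^2\big(1+\|h\|_\sH^2+\|q\|_\Q^2\big).
\end{equation}

\begin{lemma}
\label{lem:det}
Suppose \eqref{eq:key} holds with some $K\ge1$ at all pairs of the form $(h_0,q)$ or $(h,T(h-h_0)/2)$. Then
$R(\hat h)^2\le40K\big(2K^2\delta^2+\lambda_\sH\|h_0\|_\sH^2\big)$.
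\end{lemma}

The payoff is the product of $q$ and $g_1h+g_2-q$. Each factor is an inner product with a feature vector, so the payoff is an inner product with the tensor product of the two vectors. We apply the following bound to that tensor.

\begin{lemma}
\label{lem:tail}
Let $d\ge1$, and let $X,X_1,\dots,X_n$ be i.i.d.\ centered vectors in a separable Hilbert space. Suppose that $\|X\|\le1$, that $n\E\|X\|^2\le d^2$, and that $n\E\langle z,X\rangle^2\le d$ whenever $\|z\|\le1$. Then $\Pr(\|\sum_iX_i\|>5d)\le e^{-d}$.
\end{lemma}

\begin{lemma}
\label{lem:key}
Under the conditions of Theorem \ref{thm:main}, with probability at least $1-e^{-n\delta^2}$, inequality \eqref{eq:key} holds for all $(h,q)\in\sH\times\Q$ with $K=51M^2$.
\end{lemma}

The second feature vector is bounded, so the variances of the tensor are controlled by those of the first. This is why only the complexity of $\Q$ enters.

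\section{CONCLUSION}

We have reduced the projected risk bound for the minimax kernel estimator to the concentration of one sample mean in a Hilbert space. The resulting proof is elementary and needs a critical radius for the test space only. The bound can be combined with Theorem \ref{thm:asym} for inference on $\psi_0$, provided that ill-posedness is measured with the operator of the integral equation itself.

\newpage
\begin{center}
{\LARGE\bf Supplementary Materials}
\end{center}
\appendix

\section{CRITICAL RADIUS}
\label{sec:radius}

Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, independent of the sample, and put
\[
\mathcal{R}(r,\F)=\E\sup_{f\in\F,\ \|f\|_2\le r}\Big|\frac1n\sum_{i=1}^n\epsilon_if(V_i)\Big|.
\]
The critical radius of $\F$ is the infimum of the $r>0$ with $\mathcal{R}(r,\F)\le r^2$. If $\F$ is star-shaped about zero, then replacing $f$ by $f/t$ shows that $\mathcal{R}(tr,\F)\le t\,\mathcal{R}(r,\F)$ for $t\ge1$. Hence, for every $\delta$ above the critical radius,
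\begin{equation}
\label{eq:radius}
\mathcal{R}(t\delta,\F)\le t\delta^2\qquad\text{for all }t\ge1 .
\end{equation}

\section{A REMARK ON THE MEASURE OF ILL-POSEDNESS}
\label{sec:ill}

Let $\tau_h^\circ$ and $\tau_q^\circ$ be the measures of \citet{ghassami}, in which $P[\,\cdot\mid V_q]$ and $P[\,\cdot\mid V_h]$ replace $T$ and $T^*$. Suppose that $|\bar g|\ge\sigma>0$ and that $\bar g$ depends only on shared variables. Then $Tu=\bar g\,P[u\mid V_q]$, so
\[
\tau_h(\delta)\le\tau_h^\circ(\delta/\sigma)\le\max\{1,1/\sigma\}\,\tau_h^\circ(\delta).
\]
The same holds for $\tau_q$, and their rate condition implies Assumption \ref{as:asym}$(iii)$.

Their proof uses $\|T^*w\|_2\ge\sigma\|P[w\mid V_h]\|_2$ without the restriction on $\bar g$. The following example shows that both this step and the conclusion can fail.

Let $X$ be uniform on $(0,1/2)$. Let $Z,W$ be signs, independent of $X$, with $\Pr(Z=z,W=w)=(1+zw/2)/4$. Take $V_q=(X,Z)$, $V_h=(X,W)$ and
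\[
g_1=\frac{1+XZW}{1+ZW/2}\in[2/3,2],\qquad g_4=X .
\]
Let $g_2,g_3$ be two further coordinates of $V$ that are uniform signs, independent of everything else. Then $h_0=q_0=0$. Let both function classes consist of all bounded measurable functions.

Every function of $V_h$ has the form $\alpha(X)+\beta(X)W$, and summing over $W$ gives
\[
P[\alpha+\beta W\mid V_q]=\alpha+\beta Z/2,\qquad T(\alpha+\beta W)=\alpha+X\beta Z .
\]
The adjoint formulas exchange $Z$ and $W$. Thus $\tau_h^\circ(\delta)=\tau_q^\circ(\delta)=2\delta$.

For $n\ge32$, put $\beta=I(X\le n^{-1/5})$, $\hat h_k=\beta W$ and $\hat q_k=\beta Z$. At the training points, which form a null set, reset their values to $-g_2/g_1$ and $-g_3/g_1$. They then solve the empirical minimax problems without norm penalties, which define the estimators in Theorem 2 of \citet{ghassami}. They are uniformly bounded and consistent, and their projected errors satisfy
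\[
r_h^2=r_q^2=P[X^2\beta]=\tfrac23n^{-3/5},\qquad
r_h\tau_q^\circ(r_q)=\tfrac43n^{-3/5}=o(n^{-1/2}).
\]
So Assumptions 2 and 3 of that paper hold. However, $P[g_1u_kw_k]=P[X\beta]=n^{-2/5}$. Expansion \eqref{eq:expansion} below, which needs only Assumption \ref{as:asym}$(i)$--$(ii)$, gives $\sqrt n(\hat\psi-\psi_0)=n^{1/10}+O_p(1)$.

\section{PROOFS}

\begin{proof}[Proof of Theorem \ref{thm:asym}]
The difference $D_k=\phi(\hat q_k,\hat h_k)-\phi(q_0,h_0)$ satisfies
\[
D_k=w_k(g_1h_0+g_2)+u_k(g_1\hat q_k+g_3)=w_k(g_1\hat h_k+g_2)+u_k(g_1q_0+g_3).
\]
Parts $(i)$ and $(ii)$ give $\|D_k\|_2=o_p(1)$, and \eqref{eq:moments} gives $P[D_k]=P[g_1u_kw_k]$. Given the other folds, $\sqrt n(\mathbb{P}^k-P)[D_k]$ has mean zero and variance at most $N\|D_k\|_2^2$, so it is $o_p(1)$. Therefore
\begin{equation}
\label{eq:expansion}
\sqrt n(\hat\psi-\psi_0)=\sqrt n\,\Pn[IF]+\frac{\sqrt n}{N}\sum_kP[g_1u_kw_k]+o_p(1).
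\end{equation}
Since the error classes are star-shaped, $\tau_h(t\delta)\le t\tau_h(\delta)$ for $t\ge1$, and likewise for $\tau_q$. Hence $\|u_k\|_2=O_p(\tau_h(r_h))$ and $\|w_k\|_2=O_p(\tau_q(r_q))$. By $(iii)$,
\[
|P[g_1u_kw_k]|\le\min\big\{\|Tu_k\|_2\|w_k\|_2,\ \|T^*w_k\|_2\|u_k\|_2\big\}=o_p(n^{-1/2}).
\]
By $(i)$, one of $h_0,q_0$ is bounded, so $P[IF^2]<\infty$ and the central limit theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $n\delta^2\ge\log(e/\zeta)$. By Lemma \ref{lem:key}, the hypothesis of Lemma \ref{lem:det} holds with $K=51M^2$ and probability at least $1-\zeta$. This gives the first bound. The second follows from $2x\le\delta+x^2/\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:det}]
Since $K\ell(h_0,q/K)-\ell(h_0,q)=(1-1/K)q^2\ge0$, applying \eqref{eq:mean} and \eqref{eq:key} at $(h_0,q/K)$ gives
\[
\Pn[\ell(h_0,q)]\le K\,\Pn[\ell(h_0,q/K)]\le2K^2\delta^2+\delta^2\|q\|_\Q^2 .
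\]
Thus $J(h_0)\le2K^2\delta^2$. By the optimality of $\hat h$,
\[
J(\hat h)+\lambda_\sH\|\hat h\|_\sH^2\le\Delta\coloneqq2K^2\delta^2+\lambda_\sH\|h_0\|_\sH^2 .
\]
The choice $q=0$ shows that $J\ge0$, so each term on the left is at most $\Delta$.

Now take $q=T(\hat h-h_0)/2$. By \eqref{eq:norm}, $\|q\|_\Q\le(\|\hat h\|_\sH+\|h_0\|_\sH)/2$, so $\lambda_\sH\|q\|_\Q^2\le\Delta$. By \eqref{eq:mean}, $P[\ell(\hat h,q)]=\|q\|_2^2$. Using \eqref{eq:key} at $(\hat h,q)$, the definition of $J$, and $\delta^2\le\lambda_\Q\le\lambda_\sH$, we obtain
\[
\tfrac12\|q\|_2^2\le J(\hat h)+\lambda_\Q\|q\|_\Q^2+K\delta^2\big(1+\|\hat h\|_\sH^2+\|q\|_\Q^2\big)\le(2+3K)\Delta .
\]
Hence $R(\hat h)^2=4\|q\|_2^2\le40K\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Let $\rho(x)=\sqrt{d^2+\|x\|^2}$. Fix $x$ and put $z=x/\rho(x)$, so that $\|z\|\le1$. Concavity of the square root and $\rho(x)\ge d$ give
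\[
\rho(x+X)-\rho(x)\le\frac{2\langle x,X\rangle+\|X\|^2}{2\rho(x)}
\le\xi\coloneqq\langle z,X\rangle+\frac{\|X\|^2}{2d}\le\frac32 .
\]
The hypotheses imply
\[
n\E\xi\le\frac d2,\qquad
n\E\xi^2\le2n\E\langle z,X\rangle^2+\frac{n\E\|X\|^4}{2d^2}\le2d+\frac12 .
\]
Since $e^t\le1+t+t^2$ for $t\le3/2$, we get $\E e^{\rho(x+X)}\le e^{\rho(x)}(1+3d/n)$. Adding the $X_i$ one at a time, starting from $\rho(0)=d$, yields $\E\exp\rho(\sum_iX_i)\le e^{4d}$. Markov's inequality and $\rho(x)\ge\|x\|$ finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Put $d=n\delta^2\ge1$.

{\bf Step 1: the tensor.} Let $\Q_*$ be $\Q$ with the equivalent Hilbert norm
\[
\|q\|_*^2=\|q\|_2^2/\delta^2+\|q\|_\Q^2 .
\]
Let $a(v)\in\Q_*$ and $b(v)\in\sH\oplus\mathbb{R}\oplus\Q$ represent the linear functionals
\[
q\mapsto q(v_q)\qquad\text{and}\qquad(h,t,q)\mapsto\{g_1(v)h(v_h)+tg_2(v)-q(v_q)\}/M .
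\]
Both have norm at most $1$, by Assumption \ref{as:kernel}$(i)$. The vector $Y=a\otimes b$ in the Hilbert tensor product satisfies $\|Y\|\le\|a\|_*\le1$ and
\begin{equation}
\label{eq:tensor}
\ell(h,q)=M\,\big\langle Y,\ q\otimes(h,1,q)\big\rangle .
\end{equation}

{\bf Step 2: its variances.} Write a tensor $z$ as $\sum_jz_j\otimes f_j$, where $(f_j)$ is an orthonormal basis of the second factor. Then $\langle z,Y\rangle=\sum_jz_j(V_q)\langle f_j,b\rangle$, and Cauchy--Schwarz gives
\[
n\E\langle z,Y\rangle^2\le n\sum_j\|z_j\|_2^2\le d\sum_j\|z_j\|_*^2=d\|z\|^2 .
\]
Next let $a_i=a(V_i)$, $S=\|\sum_i\epsilon_ia_i\|_*$ and $s=\E S^2=n\E\|a\|_*^2$. The unit ball of $\Q_*$ lies in $\{q\in\Q_1:\|q\|_2\le\delta\}$, so \eqref{eq:radius} gives
\[
\E S=\E\sup_{\|q\|_*\le1}\sum_i\epsilon_iq(V_{q,i})\le n\mathcal{R}(\delta,\Q_1)\le d .
\]
Averaging over the signs,
\[
\E S^4=\E\Big(\sum_i\|a_i\|_*^2\Big)^2+2\sum_{i\ne j}\E\langle a_i,a_j\rangle_*^2\le s+3s^2 .
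\]
By H\"older's inequality, $s^3\le(\E S)^2\,\E S^4\le d^2(s+3s^2)$. This gives $s\le4d^2$ if $s\ge1$, and that bound is trivial otherwise. Hence $n\E\|Y\|^2\le4d^2$.

{\bf Step 3: conclusion.} Centering does not increase second moments, so Lemma \ref{lem:tail} applies to $X=(Y-P[Y])/2$. With probability at least $1-e^{-d}$, we have $\|(\Pn-P)[Y]\|\le10\delta^2$. On this event, \eqref{eq:tensor} gives, for all $h$ and $q$,
\begin{align*}
\big|(\Pn-P)[\ell(h,q)]\big|
&\le10M\delta^2\|q\|_*\big(1+\|h\|_\sH^2+\|q\|_\Q^2\big)^{1/2}\\
&\le\tfrac12\delta^2\|q\|_*^2+50M^2\delta^2\big(1+\|h\|_\sH^2+\|q\|_\Q^2\big).
\end{align*}
Since $\delta^2\|q\|_*^2=\|q\|_2^2+\delta^2\|q\|_\Q^2$ and $M\ge1$, this implies \eqref{eq:key} with $K=51M^2$.
\end{proof}

\section{ADDITIONAL MATERIALS FOR SECTION \ref{sec:kernel}}
\label{sec:general}

This section is not needed for Theorem \ref{thm:main}. It treats optimization over subsets of arbitrary normed spaces. Lemma \ref{lem:det} holds unchanged when $\Q$ is star-shaped about zero, so only Lemma \ref{lem:key} needs a substitute. For this we restore the original hypothesis on $\G_B$ and use two standard tools, under the usual convention that suprema can be taken over countable subclasses.

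\begin{itemize}
\item[(a)] \emph{Talagrand's inequality} \citep{bousquet}, \emph{with symmetrization.} If $\|f\|_\infty\le b$ and $\|f\|_2\le\sigma$ for all $f\in\F$, then with probability at least $1-e^{-x}$,
\[
\sup_{f\in\F}|(\Pn-P)[f]|\le4\mathcal{R}(\sigma,\F)+\sigma\sqrt{2x/n}+3bx/n .
\]
\item[(b)] \emph{Contraction} \citep[Theorem 4.12]{ledoux}. If the maps $\varphi_i$ are $\Lambda$-Lipschitz and vanish at zero, then for every bounded $A\subset\mathbb{R}^n$,
\[
\E\sup_{y\in A}\Big|\sum_i\epsilon_i\varphi_i(y_i)\Big|\le2\Lambda\,\E\sup_{y\in A}\Big|\sum_i\epsilon_iy_i\Big| .
\]
\end{itemize}

\begin{proposition}
Let $\Q$ and $\sH$ be subsets of normed function spaces, star-shaped about $0$ and $h_0$ respectively. Suppose that $\|h-h_0\|_\infty\le2$ for all $h\in\sH$ with $\|h-h_0\|_\sH^2\le B$. Then Theorem \ref{thm:main} remains true if $\delta_n$ also bounds the critical radius of $\G_B$.
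\end{proposition}

The sup-norm condition is automatic when $\sH$ is uniformly bounded by $1$. The original proof also rescales $h-h_0$ within the class, and as there we take $Tu$ to be pointwise homogeneous in $u$.

\begin{proof}
Normalize as in \eqref{eq:norm}, and put $r_0=g_1h_0+g_2$ and $t=300M$. Let $\F$ consist of the functions $qr_0$ and $q^2$ with $q\in\Q_1$ and $\|q\|_2\le t\delta$, together with all $f\in\G_1$ with $\|f\|_2\le2Mt\delta$. Its members are bounded by $2M$ and have $L_2$ norm at most $\sigma=2Mt\delta$. By \eqref{eq:radius} and (b), $\mathcal{R}(\sigma,\F)\le(4M+4+2M)t\delta^2$. By (a), with probability at least $1-e^{-n\delta^2}$,
\[
\sup_{f\in\F}|(\Pn-P)[f]|\le50Mt\delta^2=t^2\delta^2/6 .
\]
Take a pair $(h,q)$ as in Lemma \ref{lem:det}, and set
\[
u=h-h_0,\qquad m^2=1+\|u\|_\sH^2+\|q\|_\Q^2+\frac{\|q\|_2^2}{t^2\delta^2},\qquad \bar u=\frac um,\qquad\bar q=\frac qm .
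\]
Then $\ell(h,q)=m\,\bar qr_0-m^2\bar q^2+m^2g_1\bar u\bar q$. The functions $\bar qr_0$, $\bar q^2$ and $g_1\bar u\bar q$ all lie in $\F$, the last being either $0$ or $\frac12g_1\bar u\,T\bar u$. Hence $|(\Pn-P)[\ell(h,q)]|\le t^2\delta^2m^2/2$. Since $\|u\|_\sH^2\le2+2\|h\|_\sH^2$, this gives \eqref{eq:key} with $K=2t^2$, and Lemma \ref{lem:det} applies.
\end{proof}

\end{document}
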